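# A Short Proof That the Largest Variance of Interval Data Is NP-Hard to Compute, Exactly or with a Given Absolute Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferson, Ginzburg, Kreinovich, Longpré, and Aviles proved that computing the largest variance $\overline{\sigma^2}$ compatible with $n$ intervals is NP-hard. By a separate and much longer argument, they proved that it remains NP-hard when an absolute error $\varepsilon$ is allowed. We obtain both statements from one formula. For a suitable scaling of their intervals, $\overline{\sigma^2}$ can be evaluated exactly, and rounding then recovers the answer to the Partition problem. We also give short correctness proofs for their two quadratic-time algorithms. The first computes the smallest variance for all inputs. The second computes $\overline{\sigma^2}$ in quadratic time when at most a fixed number of "narrowed" intervals share a point.

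## 1 Introduction

### 1.1 Formulation of the Problem

Suppose that $n$ quantities are measured with bounded errors, so that all we know about the $i$-th quantity $x_i$ is an interval $\mathbf{x}_i=[\underline{x}_i,\overline{x}_i]$ containing it. The mean and the variance

$$\mu(x)=\frac1n\sum_{i=1}^n x_i,\qquad \sigma^2(x)=\frac1n\sum_{i=1}^n\bigl(x_i-\mu(x)\bigr)^2$$

then depend on the unknown point $x$ of the box $B=\mathbf{x}_1\times\dots\times\mathbf{x}_n$.

The range $[\underline{\mu},\overline{\mu}]$ of the mean is found by averaging the lower and the upper endpoints. The problem is to find

$$\underline{\sigma^2}=\min_{x\in B}\sigma^2(x),\qquad \overline{\sigma^2}=\max_{x\in B}\sigma^2(x).$$

In hardness statements, numbers are written in binary. In running times, a step is an arithmetic operation or a comparison.

### 1.2 What Is Known

The central result of Ferson et al. [5], announced in [4], is that computing $\overline{\sigma^2}$ is NP-hard, both exactly (their Theorem 3.1) and with any fixed absolute accuracy (their Theorem 3.2). They also give quadratic-time algorithms for $\underline{\sigma^2}$ and, under a restriction on overlaps, for $\overline{\sigma^2}$.

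Later work produced faster algorithms [2, 8] and further tractable cases [3]. Loreto et al. [7] give a general explanation of why hardness passes from exact to approximate interval problems. Černý and Hladík [1] study hardness of approximation for the related $t$-ratio.

### 1.3 For This Problem, Error Estimates Can Be Avoided

The exact hardness proof in [5] establishes an upper bound on the variance and then proves two implications about when the bound is reached.

The approximate hardness proof starts afresh from a point whose variance is close to that bound. It estimates the distance from each coordinate to an endpoint, the size of the mean, and the error caused by replacing coordinates with endpoints. This takes eight sub-steps and twenty numbered formulas.

None of these estimates is needed. If we maximize first, we get an exact expression for $\overline{\sigma^2}$. This expression is an integer multiple of a number greater than $2\varepsilon$, so an error of $\varepsilon$ can be removed by rounding.

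### 1.4 What Is Borrowed and What Is Simplified

The reduction from Partition, the symmetric intervals, and the idea of scaling them are due to [5]. That the maximum is attained at a vertex is classical; it appears in [5, Theorem 3.3] and, with the convexity argument used below, in [2]. Scaling and rounding is a standard device.

The contribution is to combine these ingredients so that one evaluation replaces both hardness proofs. For exact hardness alone the saving is modest, since that proof was already short. For the full statement, the entire error analysis disappears.

We have not seen this argument in print, but it is elementary enough to be folklore, and we have not compared it with the full texts of [1, 7]. The only result used without proof is the NP-completeness of Partition.

## 2 First (Main) Result: Computing $\overline{\sigma^2}$ with Any Absolute Accuracy Is NP-Hard

The *Partition* problem asks, for given positive integers $s_1,\dots,s_n$, whether $\sum_i\eta_is_i=0$ for some signs $\eta_i\in\{-1,1\}$. It is NP-complete [6].

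**Theorem 2.1.** *For every $\varepsilon\ge0$, the following problem is NP-hard: given $n$ intervals with integer endpoints, find a rational number $v$ such that $|v-\overline{\sigma^2}|\le\varepsilon$.*

The case $\varepsilon=0$ gives Theorem 3.1 of [5], and the case $\varepsilon>0$ gives Theorem 3.2. All proofs are collected in Section 6.

*Example.* For $s=(1,2,4)$ and $\varepsilon=0$, the proof uses the intervals $[-3,3]$, $[-6,6]$, $[-12,12]$. The signed sum closest to zero has absolute value $1$, and formula (6.2) below gives $\overline{\sigma^2}=63-1=62$. This value is attained at $(-3,-6,12)$.

## 3 Second Result: A Short Justification of the Algorithm for $\underline{\sigma^2}$

The algorithm $\underline{\mathcal A}$ of [5] can be stated as follows.

- Sort the $2n$ endpoints into $x_{(1)}\le\dots\le x_{(2n)}$. Call the segments $Z_j=[x_{(j)},x_{(j+1)}]$ *zones*, and keep those that meet $[\underline\mu,\overline\mu]$.
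- For each such zone, form the list $L_j$ of all lower endpoints $\underline{x}_i\ge x_{(j+1)}$ and all upper endpoints $\overline{x}_i\le x_{(j)}$, with repetitions. Let $N_j$ be its length and $S_j$ its sum.
- If $N_j=0$, record $0$. Otherwise put $r_j=S_j/N_j$ and, if $r_j\in Z_j$, record $\frac1n\sum_{e\in L_j}(e-r_j)^2$.
- Output the least recorded number.

**Theorem 3.1** ([5, Theorem 2.1])**.** *On every input, $\underline{\mathcal A}$ outputs $\underline{\sigma^2}$ in $O(n^2)$ steps.*

*Comment.* The nearest-point description of the minimizer used in our proof is from [5]. There it comes from differentiation and a case analysis; here it comes from one chain of inequalities.

## 4 Third Result: A Short Justification of the Algorithm for $\overline{\sigma^2}$

Let $\widetilde x_i$ be the midpoint of $\mathbf{x}_i$ and $\Delta_i\ge0$ its half-width. The $i$-th *narrowed interval* is

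$$[\ell_i,u_i]=[\widetilde x_i-\Delta_i/n,\ \widetilde x_i+\Delta_i/n].$$

We say that a vertex $x$ of $B$ *fits* a closed interval $Z$ if

- $x_i=\overline{x}_i$ whenever $[\ell_i,u_i]$ lies strictly to the right of $Z$, and
- $x_i=\underline{x}_i$ whenever $[\ell_i,u_i]$ lies strictly to the left of $Z$.

The algorithm $\overline{\mathcal A}$ of [5] sorts the $2n$ numbers $\ell_i,u_i$, which cut the line into closed zones, two of them unbounded. For each zone $Z$ meeting $[\underline\mu,\overline\mu]$, it lists the vertices that fit $Z$ and keeps those whose mean is in $Z$. It outputs the largest variance of a kept vertex.

**Theorem 4.1.** *Suppose that no point belongs to more than $k$ narrowed intervals. Then:*

*(a) $\overline{\mathcal A}$ outputs $\overline{\sigma^2}$ in $O(4^kn^2)$ steps;*

*(b) $\overline{\sigma^2}$ is also the largest variance of a vertex that fits one of the single points $\ell_1,\dots,\ell_n$, and can thus be found in $O(2^kn^2)$ steps.*

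*Comment.* For fixed $k$, part (a) gives Theorems 4.1 and 4.2 of [5]. The text of [5] states the bound $O(2^kn^2)$ for $\overline{\mathcal A}$ itself. Černý, Rada, and Sokol [2] pointed out that the original formulation can incur the factor $4^k$. They avoid this by testing endpoints instead of zones, and reach $O(n\log n+2^kn)$ steps. Part (b) uses their idea, and the endpoint exchange in our proof corresponds to their Lemma 1.

## 5 Other Population Parameters: What Carries Over?

For two interval data sets, let $[\underline C,\overline C]$ be the range of the covariance

$$C(x,y)=\frac1n\sum_{i=1}^n\bigl(x_i-\mu(x)\bigr)\bigl(y_i-\mu(y)\bigr).$$

**Theorem 5.1.** *For every $\varepsilon\ge0$, computing $\overline C$ with absolute accuracy $\varepsilon$ is NP-hard, and so is computing $\underline C$.*

For $\varepsilon=0$, these are Theorems 5.1 and 5.2 of [5], and we use the same construction. We do not revisit the results of [5] on correlation.

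## 6 Proofs

### Two Elementary Facts

1°. Write $x_i-t=(x_i-\mu(x))+(\mu(x)-t)$, square, and average. The cross terms add up to zero, so for every real $t$,

$$\sigma^2(x)=\frac1n\sum_{i=1}^n(x_i-t)^2-\bigl(\mu(x)-t\bigr)^2.\tag{6.1}$$

2°. The variance is a sum of squares of linear functions, so it is convex. Every point of $B$ is a convex combination of vertices. Hence $\overline{\sigma^2}$ is attained at a vertex.

### Proof of Theorem 2.1

1°. Given an instance $s_1,\dots,s_n$ of Partition, put

$$A=n\sum_i s_i^2,\qquad D=\min_{\eta\in\{-1,1\}^n}\Bigl|\sum_i\eta_is_i\Bigr|.$$

Let $K=\lceil\varepsilon\rceil+1$, so that $K^2>2\varepsilon$, and take $\mathbf{x}_i=[-Kns_i,\,Kns_i]$.

At the vertex $x_i=Kn\,\eta_is_i$, the mean square is $K^2A$ and the mean is $K\sum_i\eta_is_i$. Applying (6.1) with $t=0$ and maximizing over the vertices, we get

$$\overline{\sigma^2}=K^2\,(A-D^2).\tag{6.2}$$

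2°. If $|v-\overline{\sigma^2}|\le\varepsilon$, then $v/K^2$ differs from the integer $A-D^2$ by less than $1/2$. Rounding $v/K^2$ therefore tells us whether $D=0$, which is the Partition question. The intervals, the number $A$, and the rounding are all computable in polynomial time. ∎

### Proof of Theorem 3.1

1°. Let $p_i(t)$ be the point of $\mathbf{x}_i$ nearest to $t$, and let $p(t)=(p_1(t),\dots,p_n(t))$. Fix $t\in Z_j$.

No endpoint lies strictly inside $Z_j$. So an interval that contributes nothing to $L_j$ contains $Z_j$, and has $p_i(t)=t$. An interval that contributes an endpoint $e$ has $p_i(t)=e$; if it contributes both endpoints, both equal $t$. Hence

$$\sum_i\bigl(p_i(t)-t\bigr)=S_j-N_jt,\qquad \sum_i\bigl(p_i(t)-t\bigr)^2=\sum_{e\in L_j}(e-t)^2.\tag{6.3}$$

Thus every recorded number equals $\frac1n\sum_i(p_i(t)-t)^2$ for some $t$. By (6.1), it is at least $\sigma^2(p(t))\ge\underline{\sigma^2}$.

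2°. Let $x$ minimize the variance, and let $m=\mu(x)$. Then

$$\underline{\sigma^2}\le\sigma^2(p(m))\le\frac1n\sum_i\bigl(p_i(m)-m\bigr)^2\le\frac1n\sum_i(x_i-m)^2=\underline{\sigma^2}.$$

Equality holds throughout. Since nearest points are unique, $x=p(m)$.

We have $m\in[\underline\mu,\overline\mu]\subseteq[x_{(1)},x_{(2n)}]$, so some kept zone $Z_j$ contains $m$. By (6.3), $S_j-N_jm=\sum_i(x_i-m)=0$. So either $N_j=0$ or $r_j=m$. In both cases, the second equality in (6.3) shows that this zone records $\underline{\sigma^2}$.

3°. After sorting, each of the $2n-1$ zones costs $O(n)$ steps. ∎

### Proof of Theorem 4.1

1°. Let $x$ be a maximizing vertex, and let $m=\mu(x)$. Move $x_i$ to the opposite endpoint, that is, by $h=\pm2\Delta_i$. The mean moves by $h/n$, and $x_i+h/2=\widetilde x_i$. By (6.1) with $t=m$, the variance changes by

$$\frac{2h(x_i-m)+h^2}{n}-\frac{h^2}{n^2}=\frac{2h}{n}\Bigl(\widetilde x_i-\frac{h}{2n}-m\Bigr).$$

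This equals $\frac{4\Delta_i}{n}(\ell_i-m)$ for a move up and $\frac{4\Delta_i}{n}(m-u_i)$ for a move down. The change cannot be positive, so

$$\ell_i>m\ \Rightarrow\ x_i=\overline{x}_i,\qquad u_i<m\ \Rightarrow\ x_i=\underline{x}_i.\tag{6.4}$$

When $\Delta_i=0$, both conclusions hold trivially.

Both procedures evaluate the variance only at points of $B$. It therefore suffices to show that they examine $x$, and to count their steps.

2°. By (6.4), $x$ fits any zone containing $m$, so $\overline{\mathcal A}$ keeps $x$.

A narrowed interval that meets a zone contains one of the zone's finite endpoints. Hence at most $2k$ coordinates are free, and at most $4^k$ vertices fit each zone. There are $2n+1$ zones, and each vertex costs $O(n)$ steps. This proves (a).

3°. If some $\ell_j$ is at most $m$, let $t$ be the largest such $\ell_j$. Then $\ell_i>t$ implies $\ell_i>m$, and $u_i<t$ implies $u_i<m$. So $x$ fits $t$ by (6.4).

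If there is no such $\ell_j$, then (6.4) gives $x_i=\overline{x}_i$ for all $i$, and $x$ fits $\min_j\ell_j$.

At most $2^k$ vertices fit each of the $n$ points, and each costs $O(n)$ steps. This proves (b). ∎

### Proof of Theorem 5.1

Let both $x$ and $y$ range over the box used for Theorem 2.1. From $|ab|\le(a^2+b^2)/2$ we get

$$|C(x,y)|\le\frac{\sigma^2(x)+\sigma^2(y)}2\le\overline{\sigma^2}.$$

The box is symmetric about the origin, and $C(x,\pm x)=\pm\sigma^2(x)$. Hence $\overline C=\overline{\sigma^2}$ and $\underline C=-\overline{\sigma^2}$, and the reduction of Theorem 2.1 applies. ∎
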